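# Doubly Exponential Stalling of the Smoothing Method of Multipliers under a Pure Ratio Safeguard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smoothing method of multipliers for convex sum-max problems with $m$ terms and a fixed smoothing parameter. A safeguard used in practice prevents the distance from a multiplier to either of its bounds from changing by more than a factor of two per iteration. We consider this safeguard without an additional fixed floor on the distance. On suitable $l_1$-regularized problems, the method started at the center of the multiplier box performs $2^{2^{\Omega(m)}}$ iterations with primal and dual errors of the order already guaranteed by frozen multipliers. Without the safeguard, the error of the averaged iterates is $O(1/k)$ per term. We also prove that the safeguarded duality gap tends to zero when the solution set is nonempty and bounded, with a matching doubly exponential dependence on $m$. Adding a floor restores a polynomial rate, down to an accuracy set by the floor.

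## 1 Introduction

Our subject is the sum-max problem

$$F^*=\min_{x\in\mathbb R^n}\Big\{F(x)=f(x)+\sum_{i=1}^m\max[\alpha h_i(x),\beta h_i(x)]\Big\},\tag{1}$$

with smooth convex $f,h_i$ and $\alpha<\beta$. If $\alpha<0$, the $h_i$ are required to be affine. We assume throughout that the solution set is nonempty and bounded.

Zibulevsky [17] replaces each maximum by a smooth function that depends on a multiplier $u_i\in(\alpha,\beta)$ and has curvature at most $c$. Updating the multipliers is meant to give high accuracy while $c$ remains moderate. The idea goes back to Bertsekas (see [5]), and the smoothing function extends the penalty of [4]. It is proved in [17] that the accumulation points of the multipliers are dual optimal.

The implementation in [17] has two restrictions that this proof does not cover. The *ratio safeguard* [17, (30)–(31)] lets $u_i-\alpha$ and $\beta-u_i$ change by at most a factor of two in one update. The *floor* [17, (32)] keeps both above a constant $\delta$. Similar ratio bounds are used in penalty/barrier multiplier codes [4, 11].

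**The cost of the ratio safeguard** A multiplier that doubles at every step crosses the box quickly, so one might expect the safeguard to cost a logarithmic factor. We show that, without the floor, it can remove the whole worst-case benefit of the multipliers. For fixed $c$, measure errors in units of $m(\beta-\alpha)^2/c$.

- Frozen multipliers give error at most $1$. After $k$ unrestricted updates, the averaged iterates have error at most $1/(8k)$.
- With the ratio safeguard alone, the error can exceed an absolute constant for $2^{2^{\Omega(m)}}$ iterations (Theorem 1). This holds for every iterate and every average of the primal iterates. In particular, there is no convergence rate independent of $m$.
- The doubly exponential order is sharp when the scaled residuals are polynomially bounded in $m$ (Theorem 2).

We know of no earlier complexity analysis of the ratio safeguard. For unrestricted proximal and multiplier methods, $O(1/k)$ estimates are standard [10, 16]. The lower bounds for Bregman methods in [1, 8] cover whole classes of algorithms, and are of order $1/k$. The safeguards studied in [6] bound the size of the multipliers rather than their change.

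The closest negative result is that of Chen, Li and So [7]: Bregman methods can stall arbitrarily long if they start close enough to the boundary. Exponential delays produced by the iteration itself are known for nonconvex problems [9, 12], and we borrow the idea that a quantity which has decayed for a long time needs a long time to recover. Our problem is convex and the start is central. The main difficulty is that convexity tends to force progress whenever the obstruction passes from one set of multipliers to another.

## 2 Smoothing the max-function

Put $w=\beta-\alpha$. Replace $f$ by $(c/w^2)(f+\alpha\sum_i h_i)$, $h_i$ by $ch_i/w$, and $u_i$ by $(u_i-\alpha)/w$. This multiplies all errors by $c/w^2$ and reduces the method to the case

$$\alpha=0,\qquad\beta=1,\qquad c=1,$$

which we assume from now on. For $0<\mu<1$, the smoothing of $t_+=\max(0,t)$ used in [17] is given by $\varphi(0;\mu)=0$ and

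$$\varphi'(t;\mu)=\begin{cases}\mu^2/(4|t|),&t<-\mu/2,\\ \mu+t,&-\mu/2\le t\le(1-\mu)/2,\\ 1-(1-\mu)^2/(4t),&t>(1-\mu)/2.\end{cases}\tag{2}$$

Its conjugate in $t$ satisfies $\psi(\lambda;\mu)=\psi(1-\lambda;1-\mu)$ and

$$\psi(\lambda;\mu)=\begin{cases}\frac{\mu^2}{4}\left(\frac12+\log\frac{\mu}{2\lambda}\right),&0<\lambda<\mu/2,\\ \frac12(\lambda-\mu)^2,&\mu/2\le\lambda\le(1+\mu)/2.\end{cases}$$

Write $\lambda=\varphi'(t;\mu)$. We need the following properties. By symmetry, only the first two branches of (2) have to be checked.

(φ1) $0<\partial_t\varphi'\le1$ and $0<\partial_\mu\varphi'\le\min\{1,1/(2|t|)\}$. Consequently $|\lambda-\mu|\le|t|$, $\mu t\le\varphi(t;\mu)\le t_+$, and $|\varphi(t;\mu)-\varphi(t;\tilde\mu)|\le|t||\mu-\tilde\mu|$.

(φ2) $t_+-\lambda t\le|\lambda-\mu|$.
[On the first branch the left side is $\mu^2/4$ and $\mu-\lambda\ge\mu/2$. On the second, $t=\lambda-\mu$.]

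(φ3) If $\tilde\mu$ lies between $\mu$ and $\lambda$, then $\psi(\lambda;\mu)-\psi(\lambda;\tilde\mu)\ge\frac12(\mu-\tilde\mu)^2$.
[For $\mu>\lambda$, integrate $\partial_\mu\psi\ge\mu-\lambda$. On the first branch this follows from $\partial_\mu\psi=\frac\mu2(1+\log\frac\mu{2\lambda})$ and $\log y\ge1-1/y$.]

(φ4) If $\tilde\lambda=\varphi'(\tilde t;\tilde\mu)$, then $(t-\tilde t)(\lambda-\tilde\lambda)\ge(\lambda-\tilde\lambda)^2-3|\mu-\tilde\mu|$.
[Assume $|\tilde t|\ge|t|$ and put $\hat\lambda=\varphi'(\tilde t;\mu)$. By (φ1), $(t-\tilde t)(\lambda-\hat\lambda)\ge(\lambda-\hat\lambda)^2$. Replacing $\hat\lambda$ by $\tilde\lambda$ changes the two sides by at most $|\mu-\tilde\mu|$ and $2|\mu-\tilde\mu|$.]

(φ5) $t(u-\lambda)\le\frac12(u-\mu)^2-\frac12(u-\lambda)^2$ for $0\le u\le1$.
[The right side is $(\lambda-\mu)(u-\lambda)+\frac12(\lambda-\mu)^2$, which settles the second branch. On the first, $t=\lambda-\mu-r$ with $r=(\mu-2\lambda)^2/(4\lambda)$, and $-r(u-\lambda)\le r\lambda\le\frac14(\mu-\lambda)^2$.]

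## 3 Safeguarded Method of Multipliers

As in [17], define

$$L(x,u)=f(x)+u^Th(x),\qquad G(u)=\inf_xL(x,u),\qquad M(x,u)=f(x)+\sum_i\varphi(h_i(x);u_i).$$

Starting from $u^0=(\frac12,\dots,\frac12)$, iteration $k$ has three steps.

1. Find a minimizer $x^k$ of $M(\cdot,u^k)$, and put $t^k=h(x^k)$.
2. Compute the trial multipliers $\lambda_i^k=\varphi'(t_i^k;u_i^k)$.
3. Let $u_i^{k+1}$ be the point of $I(u_i^k)$ nearest to $\lambda_i^k$, where
$$I(\mu)=\Big[\max\{\tfrac\mu2,\,2\mu-1\},\ \min\{2\mu,\,\tfrac{1+\mu}2\}\Big].\tag{3}$$

We call this the *safeguarded method*. The *unrestricted method* takes $u^{k+1}=\lambda^k$. The *method with floor* $\delta$ uses $I(\mu)\cap[\delta,1-\delta]$ in Step 3.

Step 1 is solvable. Indeed, for $0<\theta<1$, Fenchel's inequality gives $\varphi(t;\mu)\ge(1-\theta)t_++\theta\mu t-\text{const}$. Hence $M\ge(1-\theta)F+\theta L-\text{const}$. This is coercive for small $\theta$, since $F$ grows at least linearly and $L(\cdot,u)$ has an affine minorant.

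Denote $z^k=\lambda^k-u^k$ and $E_k=M(x^k,u^k)$.

**Lemma 1 [duality gap and monotonicity]** *For each of the three methods:*

*(a) $G(u^k)\le G(\lambda^k)=L(x^k,\lambda^k)$, and $F(x^k)-G(\lambda^k)\le\|z^k\|_1\le m$;*

*(b) $(t^k-t^l)^T(\lambda^k-\lambda^l)\le0$;*

*(c) $E_{k+1}-E_k\ge\frac12\|u^{k+1}-u^k\|_2^2$, and $\frac12\|z^k\|_2^2\le F^*-E_k\le\|t^k\|_1$.*

**Proof.** The optimality condition of Step 1 says that $x^k$ minimizes $L(\cdot,\lambda^k)$. Using this at $k$ and $l$ gives (b). It also gives (a), by $(t^k)^Tz^k\ge0$ and (φ2). Fenchel's equality and inequality yield

$$E_k=G(\lambda^k)-\sum_i\psi(\lambda_i^k;u_i^k),\qquad E_{k+1}\ge G(\lambda^k)-\sum_i\psi(\lambda_i^k;u_i^{k+1}).$$

Now (c) follows from (φ3), $G(\lambda^k)\le F^*$, and $E_k\ge L(x^k,u^k)\ge F(x^k)-\|t^k\|_1$. □

By (a), a single minimization already has error at most $m$. The next estimate serves as our benchmark. Its proof is the usual one for proximal methods (cf. [3, 10, 16]).

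**Proposition 1** *In the unrestricted method, the averages $\bar x,\bar\lambda$ of the first $K$ iterates satisfy $F(\bar x)-G(\bar\lambda)\le m/(8K)$.*

**Proof.** For $u\in[0,1]^m$, (φ5) gives

$$L(x^k,u)-G(\lambda^k)\le\tfrac12\|u-u^k\|_2^2-\tfrac12\|u-u^{k+1}\|_2^2.$$

Average over $k$, apply Jensen's inequality, and maximize over $u$, using $\|u-u^0\|_2^2\le m/4$. □

## 4 Worst-Case Number of Iterations

Our main result is based on the example of Section 5 and is proved in Appendix A.

**Theorem 1 [doubly exponential stalling]** *There are absolute constants $\kappa>0$ and $m_0$ with the following property. For every $m\ge m_0$ there is a problem (1), with $n=m$, $h_i(x)=x_i$ and real-analytic convex $f$, on which the safeguarded method satisfies*

$$F^*-G(u^k)\ge F^*-G(\lambda^k)\ge\kappa m,$$

$$F(x)-F^*\ge\kappa m\quad\text{for all }x\in\operatorname{conv}\{x^0,\dots,x^k\},$$

*for every $k\le2^{2^{\kappa m}}$.*

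In the original units the errors are at least $\kappa m(\beta-\alpha)^2/c$. The choice $\alpha=-1$, $\beta=1$ gives a problem of the form $f(x)+\|x\|_1$.

The next two statements, proved in Appendix B, show the limits of this behavior. Put

$$H=1+\max\{\|h(x)\|_\infty:F(x)\le F^*+m\}.$$

**Theorem 2 [convergence of the safeguarded method]** *For every problem (1) with nonempty bounded solution set and every $\varepsilon\in(0,1]$, the safeguarded method satisfies $F(x^k)-G(\lambda^k)\le\varepsilon m$ whenever*

$$k\ge4^{3^m}C^m(H/\varepsilon)^{16},$$

*where $C$ is an absolute constant.*

The problems of Theorem 1 have $H=O(m)$. On this class, the worst-case number of iterations for a sufficiently small fixed $\varepsilon$ is therefore $2^{2^{\Theta(m)}}$.

**Proposition 2** *Let $0<\delta<\frac12$ and $W=\lceil\log_2(1/\delta)\rceil$. For every positive multiple $K$ of $W$, the method with floor $\delta$ satisfies*

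$$\min_{k<K}\frac{F(x^k)-G(\lambda^k)}m\le\delta+6W^{3/2}\Big(\frac{\|t^0\|_1}{mK}\Big)^{1/4}.$$

The problems of Theorem 1 have $\|t^0\|_1\le m$, so a floor removes the long stall. Some dependence on $\delta$ must remain: by (3), the floor has no effect up to iteration $\log_2(1/\delta)-1$.

## 5 The Example

A multiplier of size $2^{-2N}$ can face a large positive residual for $N$ iterations and hardly move. But $u_i^k\ge2^{-k-1}$, so the residual must be handed to other coordinates each time $k$ grows by a constant factor. We spread each handover over many time scales, so that the total progress it forces is summable.

### 5.1 Prescribing the iterates

Let $h_i(x)=x_i$. Any sequence of *inputs* $t^k$ determines $u^k$ and $\lambda^k$ through Steps 2 and 3. Given numbers $f_k$, put

$$S(k,l)=f_k-f_l+(t^k-t^l)^T\lambda^l.\tag{4}$$

We use ordinary convex interpolation (see [14, 15]).

**Lemma 2 [realization]** *If $S(k,l)\ge0$ on a finite index set, then*

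$$f(x)=\max_l\{f_l-(x-t^l)^T\lambda^l\}\tag{5}$$

*satisfies $f(t^k)=f_k$ and $-\lambda^k\in\partial f(t^k)$. Thus $t^k$ is the unique minimizer of $M(\cdot,u^k)$.*

**Proof.** By (4), the maximum at $t^k$ is attained for $l=k$. The last assertion follows from Step 2 and strict convexity of $\varphi$. □

For iterations $k$, we define $f_k$ as a sum of coordinate values $f_{k,i}$, and write $S=\sum_iS_i$ accordingly. For a coordinate with $u\le\frac12$ and $|t|\le\frac14$, the update is

$$u^+=\operatorname{median}\{u/2,\ u+t,\ 2u\}.\tag{6}$$

In this range, both $\lambda$ and $u^+$ are positively homogeneous in $(u,t)$.

**Lemma 3 [slow transport]** *Let $N\ge4$. A multiplier can be moved between any two values in $[2^{-N/2},\frac12]$, monotonically and in exactly $N$ iterations, by a constant input of magnitude at most $1/N$.*

**Proof.** Consider $N$ steps of the map (6). With input $-1/N$, fewer than $N/2$ steps subtract $1/N$ and the others halve, so the result is below $2^{-N/2}$. With input $1/N$, at least $N/2$ steps add $1/N$ or at least $N/2$ steps double, so the result is at least $\frac12$. By continuity, an intermediate input reaches the target. Its trajectory is monotone, hence stays where (6) is valid. □

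### 5.2 Construction

Fix $D=10^7$, a small constant $a>0$, and then a large integer $\nu_0$. The size parameter is a large integer $J$. Put $\nu_*=\lfloor e^{J/64}\rfloor-20$.

**Clock** We place the iterations on an auxiliary time axis. For an integer $\nu\ge\nu_0$, *epoch* $\nu$ is the interval $[\nu,\nu+1)$. It contains $2^{\lfloor\nu/64\rfloor}$ equally spaced iterations. It is divided into $2^{R_\nu}$ equal *phases* of $L_\nu$ iterations each, where

$$R_\nu=\lceil4\log_2\nu\rceil,\qquad L_\nu=2^{\lfloor\nu/64\rfloor-R_\nu}.$$

Choose $\nu_0$ so that for all $\nu\ge\nu_0$,

$$R_{\nu+100}\le R_\nu+1,\qquad2^{R_\nu}\ge40D,\qquad L_\nu\ge Da^{-2}3^{R_\nu}.\tag{7}$$

Let $\tau_k$ be the starting time of the phase containing iteration $k$. There are two kinds of coordinates. All begin *at rest*, meaning that $u=\frac12$ and the input is zero.

**Carriers** These coordinates carry the residual. They form levels $r=0,\dots,R_{\nu_*}$. Level $r$ has 64 groups of $J_r$ coordinates and amplitude $a_r$, where

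$$J_r=\lceil J3^{-r}\rceil,\qquad a_r=aJ3^{-r}/J_r\le a.$$

Put $d=2^{-r}$. Consider each integer $q$ for which $(q-17)d\le\nu_*$ lies in an epoch with $R_\nu\ge r$. Let $N$ be the number of iterations in $[(q-1)d,(q+1)d)$. Group $q\bmod64$ performs the following *episode* $q$.

1. On $[(q-17)d,(q-1)d)$, its multipliers are transported from $\frac12$ to $2^{-2N}$.
2. On $[(q-1)d,(q+1)d)$, its input is the *load* $y^k=a_r(1-|\tau_k/d-q|)$. By (6), its multipliers stay in $[2^{-2N},2^{-N}]$.
3. On $[(q+1)d,(q+17)d)$, they are transported back to $\frac12$.

Between episodes the group is at rest. The three intervals are unions of phases. The density of iterations changes by at most a factor of two during an episode, so each transport has at least $4N$ iterations and Lemma 3 applies.

At level 0 only part of the group, indexed by a set $A_q\subset\{1,\dots,J\}$, performs episode $q$. We choose these sets so that

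$$|A_q\setminus A_{q'}|\ge J/8\qquad(q\ne q').\tag{8}$$

Such a choice exists. For independent uniform subsets, Hoeffding's inequality bounds the failure probability of an ordered pair by $e^{-J/32}$, and there are fewer than $e^{J/32}$ pairs.

**Switches** These coordinates make the passage between consecutive phases compatible with convexity. There are $P=17D+162\le19D$ groups, each of $J$ identical coordinates. Group $j=0,\dots,P-1$ rests for $j$ phases and then repeats a cycle of $P$ phases.

1. *Transport*, $16D$ phases: the multiplier moves to $2^{1-N}\eta$, where $N$ is the number of iterations in the next two parts.
2. *Ramp*, $D$ phases: the input is the load $y=\eta/D,2\eta/D,\dots,\eta$, one value per phase.
3. *Hold*, 81 phases: the input is the load $y=\eta$.
4. *Idle*, 81 phases: the input is $\eta/2$ at the first iteration, called the *release*, and zero afterwards.

The amplitude of a cycle is given by

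$$\eta^2=a^{3/2}3^{-R_\nu},\tag{9}$$

where $\nu$ is the epoch of its release. After the first epoch, every phase begins with the release of exactly one group.

Two consecutive cycles meet at most two epochs, whose values of $L_\nu$ differ by at most a factor of two. Hence the transport has at least $4N$ iterations. By (7), the current and previous amplitudes are at least $2^{-N}$, so Lemma 3 applies again.

Throughout the ramp and hold, the load is at least the multiplier, which therefore doubles. Indeed, before the last hold phase the multiplier is at most $2^{-L}\eta\le\eta/D$, where $L$ is the length of that phase, and at the last hold iteration it equals $\eta$. Thus

$$\lambda\le2\eta\ \text{ during the hold},\qquad\lambda=\tfrac52\eta\ \text{ during the idle part}.\tag{10}$$

**Function values** Put $y_i^k=0$ wherever no load was specified. For a carrier, set $f_{k,i}=-\frac12(y_i^k)^2$. For a switch, let $B_{k,i}$ be the sum of $\frac{15}8\eta^2$ over its releases up to and including iteration $k$, and set

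$$f_{k,i}=\begin{cases}B_{k,i}-\frac54\eta^2&\text{at a release},\\ B_{k,i}-\frac12(y_i^k)^2&\text{otherwise}.\end{cases}$$

We retain the iterations with $\tau_k<\nu_*$, and add an index $\infty$ that will represent the solution:

$$t^\infty=0,\qquad\lambda^\infty=(\tfrac12,\dots,\tfrac12),\qquad f_\infty=aJ/32.$$

Since $R_{\nu_*}=O(J)$, the number of coordinates is $m_1=64\sum_rJ_r+PJ=\Theta(J)$. The number of iterations is doubly exponential in $J$.

Call an iteration *regular* if $\tau_k\ge\nu_0+100$.

**Lemma 4 [consistency of the construction]** *If $a$ is a sufficiently small absolute constant, then $|f_k|\le J$ for every index, and for all regular $k,l$,*

$$S(k,l)\ge0,\qquad S(k,\infty)\ge0,\qquad S(\infty,k)\ge\frac{aJ}{64},\qquad\sum_it_i^k\ge\frac{aJ}{10}.$$

The number of non-regular iterations is an absolute constant. They are handled by additional coordinates in the proof of Theorem 1.

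## 6 Conclusions

The factor-two ratio safeguard preserves convergence of the duality gap. Used without a floor, it admits no rate independent of the number of terms, and its worst-case delay is doubly exponential in that number. The floor in [17] therefore has a role beyond protection against rounding: it limits how long a multiplier needs to recover.

The example does not predict typical behavior. Its constant $\kappa$ is very small, and we claim no polynomial bound on the description length or curvature of $f$. We have not optimized the exponents in Theorem 2 and Proposition 2.

## Appendix A

**Proof of Lemma 4** Constants in $O(\cdot)$ are independent of $a$, $\nu_0$ and $J$. Fix regular $k,l$ and put $\Delta=|\tau_k-\tau_l|$. Let $\nu$ be the epoch of $k$ and $R=R_\nu$. Let $\xi$ be the larger of the reciprocal phase lengths, in iterations, at $k$ and $l$.

By (7), $\xi\le a^2$. If $\Delta<20$, then $\xi\le a^23^{-R}$, and all switch cycles in progress between the two iterations have

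$$\tfrac13a^{3/2}3^{-R}\le\eta^2\le3a^{3/2}3^{-R}.\tag{11}$$

Summing over all releases, one term per group release, gives

$$\sum\eta^2\le a^{3/2}\sum_{j\ge\nu_0}(2/3)^{R_j}\le a^{3/2}\sum_{j\ge2}j^{-2}\le a^{3/2}.\tag{12}$$

*Contribution of the carriers.* At both iterations a carrier satisfies

$$|t-y|\le\xi,\qquad|\lambda-u-y|\le\xi,\qquad yu\le\xi.\tag{13}$$

These follow from Lemma 3, (φ1) and the bound $u\le2^{-N}$ under load. Substitution in (4) gives

$$S_i(k,l)\ge y_i^ku_i^l-\tfrac12(y_i^k-y_i^l)^2-4\xi.\tag{14}$$

At level $r$, each load is bounded by $a_r$ and is $a_r2^r$-Lipschitz in $\tau$. At most two groups of the level have nonzero load at a given time. Therefore

$$\sum_{\text{carriers}}(y_i^k-y_i^l)^2\le4a^2J\sum_{r\ge0}3^{-r}\min\{1,4^r\Delta^2\}.\tag{15}$$

This is always $O(a^2J)$. If $\Delta<40\cdot2^{-s}$, splitting the sum at $r=s$ shows that it is $O(a^2J3^{-s})$.

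*Contribution of the switches.* A switch satisfies $-\frac54\eta^2\le f_{k,i}-B_{k,i}\le0$, $t\ge-\xi$ and $t\lambda\le2\eta^2+\xi$. With $\eta$ the larger of its two current amplitudes, we get

$$S_i(k,l)\ge B_{k,i}-B_{l,i}-4\eta^2-2\xi.\tag{16}$$

We now distinguish four cases.

*Case 1: $\Delta\ge20$.* The weights $(1-|\tau_k-q|)_+$ of the level-0 episodes sum to one. If episode $q$ has positive weight, then at iteration $l$ its group is at rest or in a different episode. By (8), at least $J/8$ of its loaded coordinates have $u_i^l=\frac12$. Thus the sum of $y_i^ku_i^l$ over the carriers is at least $aJ/16$. From (12) and (14)–(16),

$$S(k,l)\ge J\big(a/16-O(a^{3/2})\big)\ge0.$$

*Case 2: $40\cdot2^{-R}\le\Delta<20$.* Choose $s$ with $20\cdot2^{-s}\le\Delta<40\cdot2^{-s}$. Then $1\le s\le R-1$. By (7), level $s$ has been operating since epoch $\nu-18$ or earlier, so its loads at iteration $k$ sum to $J_sa_s=aJ3^{-s}$.

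If its episode $q$ has nonzero load at $k$, then $19<|2^s\tau_l-q|<41$. The neighboring episodes of the same group are $q\pm64$, so this group is at rest at $l$. Hence the sum of $y_i^ku_i^l$ over the carriers is at least $\frac12aJ3^{-s}$.

At most $80\cdot2^{R-s}$ group releases separate $k$ and $l$. By (11) and (16), the switches contribute at least $-O(a^{3/2}J2^{R-s}3^{-R})$. Since $2^{R-s}3^{-R}\le3^{-s}$,

$$S(k,l)\ge J3^{-s}\big(a/2-O(a^{3/2})\big)\ge0.$$

*Case 3: $0<\Delta<40\cdot2^{-R}$.* The two phases are distinct and fewer than 80 phases apart. By (14) and (15), the carriers contribute at least $-O(a^2J3^{-R})$.

For a switch cycle, let $B$ be the value of $B_{k,i}$ during the hold. The affine function $\lambda\mapsto f_{k,i}+t_i^k\lambda-B$ is as follows.

| Iteration | Function | At $\lambda=2\eta$ | At $\lambda=\frac52\eta$ |
|---|---|---|---|
| hold | $-\frac12\eta^2+\eta\lambda$ | $\frac{12}8\eta^2$ | $\frac{16}8\eta^2$ |
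| release | $\frac58\eta^2+\frac12\eta\lambda$ | $\frac{13}8\eta^2$ | $\frac{15}8\eta^2$ |
| later idle | $\frac{15}8\eta^2$ | $\frac{15}8\eta^2$ | $\frac{15}8\eta^2$ |

The quantity $S_i(k,l)$ is the function for $k$ minus the function for $l$, evaluated at $\lambda_i^l$.

At least one group has a release after the earlier iteration and no later than the other. For every such group, the earlier iteration is in the hold and the later one is in the idle part. By (10) and the table, $S_i(k,l)\ge\eta^2/8$, in either order of $k$ and $l$.

Consider any other group. If both iterations are in the hold, or both are in the idle part, then $S_i=0$. Otherwise, since these parts last 81 phases, neither iteration is a release or belongs to the last hold phase. Then (13) holds and $B_{k,i}=B_{l,i}$, so (14) applies. Moreover, $|y_i^k-y_i^l|\le80\eta/D$.

By (11), the switches together contribute at least

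$$Ja^{3/2}3^{-R}\Big(\frac1{24}-19D\cdot\frac32\cdot\frac{80^2}{D^2}\Big)-O(\xi J).$$

The bracket exceeds $1/48$. Therefore

$$S(k,l)\ge J3^{-R}\big(a^{3/2}/48-O(a^2)\big)\ge0.$$

*Case 4: $\Delta=0$.* Inputs and values are constant within a phase, except in the releasing group. For that group, the table gives $S_i=0$. Hence $S(k,l)=0$.

*The remaining assertions.* The squared carrier loads sum to $O(a^2J)$. Together with (12), this gives

$$|f_k|+|(t^k)^T\lambda^k|=O(a^{3/2}J)$$

at every iteration. For regular $k$, the level-0 loads sum to at least $aJ/8$ and all inputs are at least $-a^2$. So $\sum_it_i^k\ge aJ/8-O(a^2J)\ge aJ/10$. Finally,

$$S(k,\infty)\ge\frac{aJ}{20}-\frac{aJ}{32}-O(a^{3/2}J),\qquad S(\infty,k)\ge\frac{aJ}{32}-O(a^{3/2}J),$$

which completes the proof for small $a$. □

**Proof of Theorem 1** We first record a fact about one coordinate. Suppose that $t^k$ and $\lambda^k$ are monotone in opposite directions, and define its values by

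$$f_{j+1,i}-f_{j,i}=-\tfrac12(\lambda^j+\lambda^{j+1})(t^{j+1}-t^j).$$

Telescoping (4) and using monotonicity in each term gives

$$S_i(k,l)\ge\frac12\sum_{\min(k,l)\le j<\max(k,l)}|t^{j+1}-t^j|\,|\lambda^{j+1}-\lambda^j|.\tag{17}$$

Given a large $m$, take the largest $J$ with $m_1\le m/2$. Then $J=\Theta(m)$. Let $k_0$ be the number of non-regular iterations. Choose an absolute integer constant $p$ so large that

$$5\rho\le\frac1{64T^4},\qquad\text{where }\rho=2^{-p},\quad T=p+k_0+1.$$

*The main coordinates.* Give the $m_1$ coordinates of Section 5 the input $-2^{-k-2}$ at iterations $k<p$. This halves their multipliers $p$ times, from $\frac12$ to $\rho/2$. Then run the construction of Section 5, with inputs and multipliers multiplied by $\rho$ and values by $\rho^2$, including those at $\infty$. This is a valid trajectory by homogeneity. The regular iterations are now those with $k\ge T-1$.

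Compare these data with reference data that have the same first $p$ iterations and then $t=0$, $\lambda=\rho/2$ and value zero. The reference data are monotone in opposite directions. We assign the first $p$ values by the rule above, so that the reference data have $S\ge0$ by (17).

The actual inputs and trial multipliers differ from the reference by at most $\rho$ per coordinate. The total values differ by at most $\rho^2J\le\rho m_1$. Hence, for every pair of indices, the main coordinates contribute at least $-5\rho m_1$ to $S$.

*The remaining coordinates.* Give the other $m_2=m-m_1\ge m/2$ coordinates the input $(T-k)_+/(4T^2)$. Their multipliers stay in $[\frac12,\frac34]$, on the middle branch of (2), and are never clipped. Assign their values by the rule above, and give $\infty$ their final data.

Here $\lambda^{j+1}-\lambda^j=t^{j+1}$. By (17), each of these coordinates has $S_i\ge0$ for all pairs, and $S_i\ge1/(32T^4)$ if $k\ne l$ and $\min(k,l)\le T-2$.

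Thus $S\ge m_2/(64T^4)$ for every pair of distinct indices that includes a non-regular iteration. Lemma 4 covers all other pairs. We conclude that $S\ge0$ throughout, and that $S(\infty,k)\ge\kappa_1m$ for every iteration $k$, with an absolute $\kappa_1>0$.

*The errors.* Define $f$ by (5), including the index $\infty$. By Lemma 2, the safeguarded method generates $x^k=t^k$. Since $f(0)=f_\infty$ and $\rho/2\le\lambda_i^\infty\le\frac34$,

$$F(x)\ge f_\infty+\sum_i\big((x_i)_+-\lambda_i^\infty x_i\big)\ge F(0)+\frac\rho2\|x\|_1.\tag{18}$$

So $F^*=f_\infty$, and $F^*-G(\lambda^k)=S(\infty,k)\ge\kappa_1m$.

Let $\ell(x)$ be the sum of the last $m_2$ coordinates of $x$ plus $\rho$ times the sum of the main coordinates. At non-regular iterations,

$$\ell(x^k)\ge\frac{m_2}{4T^2}-\frac{\rho m_1}4\ge\frac{m_2}{8T^2}.$$

At regular iterations, $\ell(x^k)\ge\rho^2aJ/10$ by Lemma 4. Since $\ell$ is linear and $\ell(x)\le\|x\|_1$, (18) gives $F(x)-F^*\ge\kappa_2m$ on the convex hull of the iterates, with an absolute $\kappa_2>0$. The last epoch alone has $2^{\lfloor(\nu_*-1)/64\rfloor}=2^{2^{\Omega(m)}}$ iterations.

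*Smoothness.* Replace the maximum in (5) by $\sigma\log\sum_l\exp(\,\cdot\,/\sigma)$. The resulting function is convex and real-analytic, and converges uniformly to $f$ as $\sigma\downarrow0$. Each original subproblem has a unique minimizer, so minimizers of convex functions converging locally uniformly to it converge to that minimizer. Steps 2 and 3 are continuous.

By induction, the finitely many iterates under consideration converge to the original ones. So do their errors, using $G(\lambda^k)=L(x^k,\lambda^k)$ for the dual error. Taking $\sigma$ small and reducing $\kappa$ proves the theorem. Estimate (18) shows that the new solution set is nonempty and bounded and that $H=O(m)$. Also $\|t^0\|_1\le m$. □

**Remark** In [17] the smoothing parameter may first increase to a cap. Theorem 1 extends to any fixed positive nondecreasing schedule with $c_k=1$ for $k\ge k_1$, with constants depending on $c_0$ and $k_1$. Take $p>k_1$ and prescribe $x^k=t^k/c_k$, using these points in (4) and (5). The multipliers are unchanged, and the two applications of (17) remain valid. The bound $5\rho m_1$ becomes $(4+1/c_0)\rho m_1$, which is absorbed by increasing $p$.

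## Appendix B

**Proof of Theorem 2** The argument is a quantitative use of the principle that a differentiable convex function has constant gradient on its set of minimizers over a convex set [13]. By Lemma 1, $\|t^k\|_\infty\le H$ and $F^*-E_0\le mH$.

For $0<\theta\le\frac16$, call $k$ *$\theta$-quiet* if $\|u^{k+1}-u^k\|_\infty\le\theta$. Label coordinate $i$ *low* if $u_i^k\le2\theta$, *high* if $u_i^k\ge1-2\theta$, and *middle* otherwise. The list of labels is the *type* of $k$; there are at most $3^m$ types. By (2) and (3), a middle coordinate at a quiet index is unclipped and satisfies $|t_i^k|=|z_i^k|\le\theta$.

Let $k,l$ be $\theta$-quiet and of the same type. By (φ1),

$$E_l-E_k\le M(x^k,u^l)-M(x^k,u^k)\le\sum_i|t_i^k||u_i^l-u_i^k|\le2mH\theta.\tag{19}$$

Apply Lemma 1(b), using (φ4) on the low and high coordinates and $|t_i^k-t_i^l|\le2\theta$ on the middle ones. The sum of $(\lambda_i^k-\lambda_i^l)^2$ over the low and high coordinates is then at most $6m\theta$. Hence

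$$\|z^k-z^l\|_\infty\le\sqrt{6m\theta}+2\theta\le5\sqrt{m\theta}.\tag{20}$$

Applying (φ4) to all coordinates gives (20) also when $k$ is quiet and $l=k+1$.

Set

$$\omega=\frac{\varepsilon^2}{8H},\qquad\theta_2=\frac{\omega^2}{100\cdot9^mm},\qquad\theta_1=\frac{\theta_2^2}{4mH},\qquad K_0=\Big\lceil\frac{2mH}{\theta_1^2}\Big\rceil.$$

By Lemma 1(c), any $K_0$ consecutive indices include a $\theta_1$-quiet one. Choose one in each interval $[4^jK_0,4^jK_0+K_0)$, for $j=0,\dots,3^m$. Two of them, $k<l$, have the same type, and $l\ge2k+2$. By (19) and Lemma 1(c), every index in $[k,l)$ is $\theta_2$-quiet.

Now use types defined by $\theta_2$. Fix $j\in[k,l)$. Starting from $k$, jump to the last index not exceeding $j$ that has the current type, advance by one unless $j$ has been reached, and repeat. No type is used twice, so at most $2\cdot3^m$ moves are made. By (20),

$$\|z^j-z^k\|_\infty\le10\cdot3^m\sqrt{m\theta_2}=\omega.$$

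Suppose that $z_i^k>2\omega$. Then $z_i^j>2\theta_2$ throughout $[k,l)$. Coordinate $i$ can be neither middle nor high, so it is low and doubles at every step. This gives

$$u_i^l=2^{l-k}u_i^k\ge2^{l-2k-1}>1,$$

a contradiction. By symmetry, $\|z^k\|_\infty\le2\omega$. Consequently,

$$F^*-E_k\le F(x^k)-L(x^k,u^k)\le(1+H)\|z^k\|_1\le m\varepsilon^2/2.$$

For every $j\ge k$, Lemma 1 now gives

$$F(x^j)-G(\lambda^j)\le\|z^j\|_1\le\sqrt{2m(F^*-E_k)}\le\varepsilon m.$$

Finally, $k\le2\cdot4^{3^m}K_0$ and $K_0\le2^{O(m)}H^{11}\varepsilon^{-16}$. □

**Proof of Proposition 2** Divide the first $K$ iterations into blocks of length $W$. By Lemma 1(c) and the Cauchy–Schwarz inequality, some block $[k,k+W)$ satisfies

$$V:=\frac1m\sum_{j=k}^{k+W-1}\|u^{j+1}-u^j\|_1\le W\sqrt{\frac{2\|t^0\|_1}{mK}}.$$

For $j$ in this block, (φ4) and Lemma 1(b) give $\|\lambda^j-\lambda^k\|_2^2\le3mV$. Hence $\|z^j-z^k\|_1\le m(V+\sqrt{3V})$.

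Suppose that $z_i^k>0$. Since $2^W\delta\ge1$, coordinate $i$ fails to double at some step $j$ of the block. At that step either $z_i^j\le0$, or $u_i^{j+1}$ equals one of $\lambda_i^j$, $(1+u_i^j)/2$ and $1-\delta$. In every case,

$$z_i^j\le2|u_i^{j+1}-u_i^j|+\delta.$$

The case $z_i^k<0$ is symmetric. Summing over coordinates, we obtain

$$\|z^k\|_1/m\le\delta+2V+W(V+\sqrt{3V}).$$

Thus $\|z^k\|_1/m\le\delta+5W\sqrt V$ if $V\le1$, and the same bound is trivial if $V>1$. Substitute the estimate of $V$ and apply Lemma 1(a). □
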